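# On the Necessity of Continuous Exploration for Fixed Points of Q-Learning and Sarsa(λ), and the Exact Cost of Discontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Pendrith proved that Q-Learning and Sarsa have fixed points in every finite ergodic POMDP if action probabilities depend continuously on the action values. We extend this theorem to arbitrary exploration strategies and prove a matching converse. To each strategy $X$ we attach a geometric quantity $\rho(X)$, which vanishes exactly when $X$ is continuous. For Q-Learning and Sarsa(λ), in every ergodic POMDP with a compact state space, some policy is fixed up to any tolerance greater than $\rho(X)$. For no strategy can this constant be lowered. In particular, a strategy that is used at two or more observations guarantees fixed points if and only if it is continuous. For piecewise Lipschitz strategies, finite POMDPs already force continuity. For general strategies they do not: we exhibit a discontinuous strategy that has fixed points in every finite ergodic POMDP.

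## 1. Introduction

An agent that learns action values is part of a feedback loop. Its values determine its behavior, and its behavior determines the data from which the values are learned. In a partially observable Markov decision process (POMDP), a change of behavior changes the mixture of hidden states behind each observation. There may then be no action value function that is consistent with the behavior it prescribes.

Perkins and Pendrith (2002) gave an example of this under ϵ-greedy exploration. They also proved that a consistent function, or fixed point, exists for Q-Learning and one-step Sarsa in every finite ergodic POMDP when exploration is continuous, and they conjectured the same for Sarsa(λ). Related existence theorems for linear function approximation are due to de Farias and Van Roy (2000), Meyn (2024), Lim and Lee (2025), and Mehta and Meyn (2026). Satpathy (2026) proves existence for softmax choice with pooled values, and shows that learning can cycle even when the fixed point is unique. Gopalan and Thoppe (2022) handle ϵ-greedy exploration through a differential inclusion, which enlarges the notion of a fixed point at ties. These works give sufficient conditions and particular counterexamples. To our knowledge, none determines which strategies guarantee fixed points, or by how much a given strategy can fail.

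The second question has a topological counterpart. Klee (1961) and Cromme and Diener (1991) showed that a map with small discontinuities has an approximate fixed point. Adams and Frick (2025) found the best bound on a Euclidean ball in terms of the local oscillation of the map. Their bound is optimal over all maps of a given oscillation, but it need not be optimal for a given strategy. For two-action ϵ-greedy selection with random tie-breaking, it is too large by a factor of two.

In this paper we answer both questions. We define a number $\rho(X)$ from the exploration strategy $X$ alone and prove that

$$\sup_{\text{POMDPs}}\ \inf_{\pi}\ \big(\text{distance from }\pi\text{ to the policy prescribed by the values learned under }\pi\big)=\rho(X).$$

The supremum is over ergodic POMDPs with compact state spaces, with $X$ applied separately at each of several observations or groups of observations. The identity holds for Q-Learning and for Sarsa(λ), for every λ and every discount rate, and it assumes no regularity of $X$ (Corollary 1). The theorem of Perkins and Pendrith corresponds to $\rho(X)=0$, and their condition turns out to be necessary (Corollary 2). We then examine finite POMDPs. The converse survives there for piecewise Lipschitz strategies, but it fails in general.

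## 2. POMDPs and Policies

Let $O$ be a finite set of observations, $A(o)$ the finite set of actions available at $o$, and $Z$ the set of observation-action pairs. In state $s\in S$, observation $o$ occurs with probability $P_{s,o}$. Action $a$ yields mean reward $r_{s,a}$ and a next state with law $P(\cdot\mid s,a)$. We write $z_t=(o_t,a_t)$, and $\gamma\in[0,1)$ is the discount rate.

Let $\bar\Pi$ be the set of reactive policies, which assign to each $o$ a distribution $\pi(o,\cdot)$ on $A(o)$. It is a compact convex set of dimension $d=|Z|-|O|$. The policies with all probabilities positive form the subset $\Pi$. We measure distance by the largest total variation,

$$D(\pi,\pi')=\max_o \tfrac12\sum_a|\pi(o,a)-\pi'(o,a)|\le 1.$$

A POMDP is *compact* if $S$ is a compact metric space, $P_{s,o}$ and $r_{s,a}$ are continuous in $s$, and $P(\cdot\mid s,a)$ is weakly continuous in $s$. Every finite POMDP is compact. A POMDP is *ergodic* if each $\pi\in\Pi$ induces a unique stationary distribution $\mu_\pi$ on $S$, under which every observation has positive probability. Perkins and Pendrith require in addition that $\mu_\pi$ have full support, and all the POMDPs we construct have this property too. We use $E_\pi$ for expectation in the stationary process.

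## 3. Agents

An agent keeps a table $Q\in\mathbb R^Z$. Its updating rule $U$ is either Q-Learning or Sarsa(λ) with accumulating traces and $\lambda\in[0,1]$. Put $\beta=\gamma\lambda$ for Sarsa(λ) and $\beta=0$ for Q-Learning. Under a fixed $\pi\in\Pi$, the stationary mean update of $Q(z)$ is a positive multiple of $T^\pi Q(z)-Q(z)$, where

$$T^\pi Q(z)=E_\pi\{r_0+\gamma\max_aQ(o_1,a)\mid z_0=z\}\tag{1}$$

for Q-Learning, and

$$T^\pi Q(z)=Q(z)+\sum_{t\ge0}\beta^tE_\pi\{r_t+\gamma Q(z_{t+1})-Q(z_t)\mid z_0=z\}\tag{2}$$

for Sarsa(λ). We write $\mathcal Q_U(\pi)$ for the solution of $Q=T^\pi Q$, which exists and is unique by Theorem 2 below. Unless stated otherwise, $U$ and $\gamma$ are arbitrary but fixed.

An *exploration strategy* is any map $X:\mathbb R^Z\to\bar\Pi$. It need not even be measurable. It is *soft* if its values lie in $\Pi$, as Perkins and Pendrith assume.

Agents normally reuse one strategy at many observations. On $n$ disjoint copies of $O$, define

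$$X^n(Q_1,\dots,Q_n)=(X(Q_1),\dots,X(Q_n)).$$

A *POMDP for $X^n$* is any POMDP with these observations and their actions. Its policies are tuples $\pi=(\pi_1,\dots,\pi_n)\in\bar\Pi^n$. If $|O|=1$ we call $X$ a *local rule*, and $X^n$ is then the usual agent that applies this rule at each of $n$ observations. Taking $n=1$ and general $O$ gives the setting of Perkins and Pendrith.

## 4. An Example Showing the Effect of Tie-Breaking

Consider a POMDP with one observation and $K$ actions, whose hidden state is the previous action. Action $a$ earns a constant $b(a)$, less a penalty of 1 if it repeats the previous action. By (1), the Q-Learning values under $\pi$ are $b(a)-\pi(a)$ plus a term independent of $a$. Suppose the agent is ϵ-greedy: it acts uniformly at random with probability $\epsilon<1$ and greedily otherwise.

First let ties be broken in a fixed order, and take $b=0$. The greedy action has $\pi(a)\le1/K$, yet the strategy gives it probability $1-\epsilon+\epsilon/K$. Every policy therefore differs from the one its own values prescribe by at least $(1-\epsilon)(1-1/K)$.

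Now let ties be broken uniformly at random. Take $K=2$, $b(1)=\frac12+\frac{1-\epsilon}4$ and $b(2)=1-b(1)$. The prescribed probability of action 1 is $1-\epsilon/2$, $1/2$ or $\epsilon/2$, according as $\pi(1)$ is below, at or above $b(1)$. The smallest discrepancy is now $(1-\epsilon)/4$.

One might expect worse discrepancies in environments with many interacting observations and complicated hidden dynamics. Section 8 shows that there are none.

## 5. Exact and Approximate Fixed Points

In a POMDP for $X^n$, the *defect* of $\pi\in\Pi^n$ is

$$\Delta(\pi)=D\big(\pi,X^n(\mathcal Q_U(\pi))\big).$$

A policy of defect zero is a *fixed point*. For soft $X$, such a policy exists if and only if some table satisfies $Q=\mathcal Q_U(X^n(Q))$. Apply $\mathcal Q_U$ or $X^n$ to pass from one to the other.

The worst possible defect depends on how the discontinuities of $X$ are nested within one another.

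**Definition.** Let $\eta>0$. A tuple $(p_0,\dots,p_k)$ in $\bar\Pi$ is an *$\eta$-cascade* of $X$ if there are nonempty sets $B_0,\dots,B_k\subseteq\mathbb R^Z$ such that

$$B_j\subseteq\operatorname{cl}B_{j+1}\quad(j<k),\qquad D(X(Q),p_j)\le\eta\quad(Q\in B_j,\ j\le k).$$

The *radius* of a tuple is $\min_{p\in\bar\Pi}\max_jD(p,p_j)$. Let $\rho_\eta$ be the supremum of the radii of all $\eta$-cascades, and put

$$\rho(X)=\inf_{\eta>0}\rho_\eta=\lim_{\eta\downarrow0}\rho_\eta.$$

**Lemma 1** *If $X$ is continuous, then $\rho(X)=0$. Otherwise there are $p_0\ne p_1$ such that $(p_0,p_1)$ is an $\eta$-cascade for every $\eta$, and so $\rho(X)>0$.*

*Proof:* A point $Q\in B_0$ lies in the closure of every $B_j$. If $X$ is continuous, then $X(Q)$ is within $\eta$ of every $p_j$, so $\rho_\eta\le\eta$. Otherwise, compactness of $\bar\Pi$ gives a sequence $Q_l\to Q$ with $X(Q_l)\to p_1\neq p_0=X(Q)$. Take $B_0=\{Q\}$ and let $B_1$ be a tail of the sequence. □

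We use two classical results. By Helly's theorem, a family of compact convex sets in dimension $d$ has a common point if every subfamily of at most $d+1$ sets does. By Kakutani's theorem, a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Replacing a discontinuous map by such a correspondence is a standard device. The work below lies in finding one that loses nothing.

**Theorem 1** *Let $X$ be any exploration strategy.*

*(a) For every $n$ and every continuous $G:\Pi^n\to(\mathbb R^Z)^n$,*

$$\inf_{\pi\in\Pi^n}D(\pi,X^n(G(\pi)))\le\rho(X).$$

*(b) Let $(p_0,\dots,p_k)$ be an $\eta$-cascade of radius $R$, and let $n\ge1+k(k+1)/2$. There is a continuous $G:\bar\Pi^n\to(\mathbb R^Z)^n$ such that $D(\pi,X^n(G(\pi)))\ge R-\eta$ for every $\pi\in\bar\Pi^n$.*

*Proof of (a):* Fix $\eta\in(0,1)$. Choose $c:\mathbb R^Z\to\bar\Pi$ with finite range such that $D(c(Q),X(Q))\le\eta$ for all $Q$. For words of length at most $d+1$ in the range of $c$, define

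$$\Gamma(p)=c^{-1}(p),\qquad \Gamma(p_0,\dots,p_k)=c^{-1}(p_0)\cap\operatorname{cl}\Gamma(p_1,\dots,p_k).$$

There are finitely many of these sets. Hence each $Q$ has a number $\delta(Q)>0$ such that any of them which meets the open ball of radius $2\delta(Q)$ about $Q$ has $Q$ in its closure. Say that $Q'$ *covers* $Q$ if $|Q-Q'|<\delta(Q')$, and set

$$F(Q)=\{p\in\bar\Pi:\ D(p,c(Q'))\le\rho_\eta\text{ for every }Q'\text{ that covers }Q\}.$$

The values of $F$ are convex. Its graph is closed, because the complement is the union over $Q'$ of the open sets $\{Q:|Q-Q'|<\delta(Q')\}\times\{p:D(p,c(Q'))>\rho_\eta\}$.

We claim that $F(Q)$ is nonempty. By Helly's theorem, it suffices to satisfy the constraints from points $Q_0,\dots,Q_k$ that cover $Q$, with $k\le d$. Order them so that $\delta(Q_0)\ge\dots\ge\delta(Q_k)$. Then $|Q_j-Q_{j+1}|<2\delta(Q_j)$.

Put $B_j=\Gamma(c(Q_j),\dots,c(Q_k))$. Clearly $Q_k\in B_k$. If $Q_{j+1}\in B_{j+1}$, the choice of $\delta(Q_j)$ gives $Q_j\in\operatorname{cl}B_{j+1}$, and so $Q_j\in B_j$. Thus all the $B_j$ are nonempty, and they show that $(c(Q_0),\dots,c(Q_k))$ is an $\eta$-cascade. Its radius is at most $\rho_\eta$, which proves the claim.

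For $\pi\in\bar\Pi^n$, let $\pi^\eta=(1-\eta)\pi+\eta u\in\Pi^n$, where $u$ is the uniform policy. Kakutani's theorem gives a $\pi$ with $\pi_i\in F(G_i(\pi^\eta))$ for every $i$. Each point covers itself, so $D(\pi,X^n(G(\pi^\eta)))\le\rho_\eta+\eta$. Therefore

$$D(\pi^\eta,X^n(G(\pi^\eta)))\le\rho_\eta+2\eta.$$

Letting $\eta\downarrow0$ proves (a).

*Proof of (b):* We know nothing about $X$ outside the sets $B_j$, and these may be countable, so a continuous $G_i$ cannot always stay inside them. We let the $n$ copies take turns moving between points of these sets.

Choose $b_\emptyset\in B_0$. For $1\le j\le k$ and positive integers $l_1,\dots,l_j$, choose inductively $b_{l_1\dots l_j}\in B_j$ with

$$|b_{l_1\dots l_j}-b_{l_1\dots l_{j-1}}|\le2^{-(l_1+\dots+l_j)}.\tag{3}$$

For $1\le i\le n$ and $l\ge1$, let $J_{i,l}$ be the open interval $(i+(l-2)n,\ i+(l-1)n)$. Define

$$\phi_{i,l}(0)=0,\qquad\phi_{i,l}(w)=\min\{1,\ 2\operatorname{dist}(1/w,\ \mathbb R\setminus J_{i,l})\}\quad(0<w\le1).$$

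Each $\phi_{i,l}$ vanishes near zero and is continuous on $[0,1]$. Say that $w\in(0,1]$ *spoils* $i$ if $1/w$ is at distance less than $1/2$ from an integer congruent to $i$ modulo $n$. Each $w$ spoils at most one index. If $w$ does not spoil $i$, then $\phi_{i,l}(w)$ is 1 for exactly one $l$ and 0 for all others.

Next, for $0\le j\le k$, consider the closed sets

$$C_j=\{\pi\in\bar\Pi^n:\ D(\pi_i,p_j)\ge R\text{ for at least }j+1\text{ indices }i\}.$$

By the definition of the radius, every $\pi_i$ is at distance at least $R$ from some $p_j$. A policy in none of the $C_j$ would therefore give $n\le0+1+\dots+k$. So the $C_j$ cover $\bar\Pi^n$. Let $w_j(\pi)\in[0,1]$ be the $D$-distance from $\pi$ to $C_j$, or 1 if $C_j$ is empty. Define

$$G_i(\pi)=b_\emptyset+\sum_{j=1}^k\ \sum_{l_1,\dots,l_j\ge1}\Big(\prod_{h=1}^j\phi_{i,l_h}(w_{h-1}(\pi))\Big)\big(b_{l_1\dots l_j}-b_{l_1\dots l_{j-1}}\big).$$

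By (3) the series converges uniformly, so $G$ is continuous.

Given $\pi$, let $j$ be the least index with $\pi\in C_j$. The numbers $w_0(\pi),\dots,w_{j-1}(\pi)$ are positive and together spoil at most $j$ indices. Hence some $i$ spoiled by none of them has $D(\pi_i,p_j)\ge R$. In $G_i(\pi)$, the terms of depth greater than $j$ vanish because $w_j(\pi)=0$. The other terms telescope to a single point $b_{l_1\dots l_j}\in B_j$. Thus $D(X(G_i(\pi)),p_j)\le\eta$, and $D(\pi_i,X(G_i(\pi)))\ge R-\eta$. □

To apply Theorem 1, we must know which maps $G$ can occur as $\mathcal Q_U$.

## 6. Fixed Points for Q-Learning and Sarsa(λ)

We show that $\mathcal Q_U$ is always continuous, and conversely that every continuous map on $\bar\Pi$ occurs. Both theorems concern an arbitrary observation set, so they also apply to $n$ copies of $O$.

**Theorem 2** *In every compact ergodic POMDP, $\mathcal Q_U$ is well-defined, bounded and continuous on $\Pi$.*

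*Proof:* Equation (2) can be rearranged as

$$T^\pi Q(z)=\sum_{t\ge0}\beta^tE_\pi\{r_t+(\gamma-\beta)Q(z_{t+1})\mid z_0=z\}.$$

For both rules, then, $T^\pi$ is a contraction in the maximum norm with modulus $(\gamma-\beta)/(1-\beta)\le\gamma$. Also $\|T^\pi0\|\le r_{\max}/(1-\beta)$, where $r_{\max}=\max|r_{s,a}|$. So $T^\pi$ has a unique fixed point, of norm at most $r_{\max}/(1-\gamma)$.

The transition operator

$$\mathcal P_\pi g(s)=\sum_{(o,a)}P_{s,o}\,\pi(o,a)\int g\,dP(\cdot\mid s,a)$$

preserves continuous functions and satisfies $\|\mathcal P_\pi g-\mathcal P_{\pi'}g\|\le2D(\pi,\pi')\|g\|$. If $\pi_l\to\pi$ in $\Pi$, every weak limit point of $\mu_{\pi_l}$ is therefore stationary for $\pi$. Compactness of $S$ and uniqueness give $\mu_{\pi_l}\to\mu_\pi$ weakly.

For each $t\ge0$, the quantities $\Pr_\pi(z_0=z,z_t=z')$ and $E_\pi\{\mathbf 1(z_0=z)\,r_t\}$ are integrals against $\mu_\pi$ of functions jointly continuous in $(s,\pi)$. They are thus continuous in $\pi$. Since $\Pr_\pi(z_0=z)>0$ and the series converges uniformly, $T^\pi Q$ is continuous in $\pi$ for each $Q$. The result follows from

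$$\|\mathcal Q_U(\pi')-\mathcal Q_U(\pi)\|\le\frac{\|T^{\pi'}\mathcal Q_U(\pi)-T^\pi\mathcal Q_U(\pi)\|}{1-\gamma}.\qquad\square$$

For the converse, the environment uses the agent's past actions to form an unbiased estimate of a function of the policy. This idea comes from unbiased estimation and Bernoulli factories (Halmos, 1946; Keane & O'Brien, 1994). Eligibility traces add a difficulty, because each action is credited with its effect on later estimates. We cancel that effect by using the estimate at two different delays.

**Theorem 3** *For every continuous $G:\bar\Pi\to\mathbb R^Z$ there is a compact ergodic POMDP with $\mathcal Q_U=G$ on $\Pi$. It can be taken finite if $G$ is polynomial and, in the case of Q-Learning, each function $\max_aG(\pi)(o,a)$ is polynomial on $\bar\Pi$.*

*Proof:* Let $y\in Z^{\mathbb N}$ have independent coordinates with law $\nu_\pi(o,a)=\pi(o,a)/|O|$. We first show that every continuous $H:\bar\Pi\to\mathbb R$ has the form $H(\pi)=E\psi(y)$, for a continuous $\psi:Z^{\mathbb N}\to\mathbb R$ that does not depend on $\pi$.

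A monomial $\prod_{j=1}^N\pi(z^{(j)})$ is the mean of $|O|^N$ times the indicator that $y$ begins with $z^{(1)},\dots,z^{(N)}$. For polynomial $H$, therefore, $\psi$ needs only finitely many coordinates.

For general $H$, let $\hat\pi_N$ be the empirical policy of the first $N$ coordinates, taken uniform at unseen observations. By Chebyshev's inequality, $\hat\pi_N\to\pi$ in probability, uniformly over $\pi\in\bar\Pi$. Starting from $H_0=H$, uniform continuity lets us choose $N_l$ so that the continuous function

$$H_{l+1}(\pi)=H_l(\pi)-E\,H_l(\hat\pi_{N_l})$$

satisfies $\|H_{l+1}\|\le\|H_l\|/2$. Then $\psi=\sum_lH_l(\hat\pi_{N_l})$ converges uniformly and has mean $H(\pi)$.

Now put $v(\pi)=|O|^{-1}\sum_o\max_aG(\pi)(o,a)$ for Q-Learning, and $v(\pi)=\sum_z\nu_\pi(z)G(\pi)(z)$ for Sarsa(λ). For each $z$, choose $\psi_z$ as above with mean $G(\pi)(z)-\gamma v(\pi)$.

The state of our POMDP is $s_t=(o_t,y_t)\in O\times Z^{\mathbb N}$, where $y_t=(z_{t-1},z_{t-2},\dots)$. The agent sees $o_t$, and each new observation is drawn uniformly and independently. The reward is

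$$r_t=\frac{\psi_{z_t}(y_{t-1})-\beta\,\psi_{z_t}(y_t)}{1-\beta}.$$

This is a continuous function of $(s_t,a_t)$, because $y_{t-1}$ is a shift of $y_t$. Under $\pi\in\Pi$, the law of any finite set of coordinates of the state ceases to depend on the initial state after finitely many steps. So the stationary distribution is unique. It has full support, and under it the $z_t$ are independent with law $\nu_\pi$.

Fix $\pi$ and $z$, and write $Q=G(\pi)$ and $v=v(\pi)$. By independence, $E_\pi\{r_0\mid z_0=z\}=Q(z)-\gamma v$. For Q-Learning, (1) now gives $T^\pi Q=Q$.

For Sarsa(λ), the same identity shows that the term $t=0$ in (2) vanishes. Let

$$h_t=E_\pi\Big\{\sum_{z'}\nu_\pi(z')\psi_{z'}(y_t)\ \Big|\ z_0=z\Big\}.$$

These numbers are bounded, and $h_0=(1-\gamma)v$. For $t\ge1$, the pair $z_t$ is independent of $(y_t,z_0)$. The remaining terms of (2) therefore sum to

$$\sum_{t\ge1}\beta^t\Big(\frac{h_{t-1}-\beta h_t}{1-\beta}-(1-\gamma)v\Big)=\frac{\beta h_0-\beta(1-\gamma)v}{1-\beta}=0.$$

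Again $T^\pi Q=Q$.

In the polynomial case, all the $\psi_z$ depend on the first $N$ coordinates for some $N$, and the state need only retain $N+1$ past pairs. □

**Corollary 1** *Let $X$ be any exploration strategy. For every $n$, in every compact ergodic POMDP for $X^n$,*

$$\inf_{\pi\in\Pi^n}\Delta(\pi)\le\rho(X).$$

*For each $n\ge1+d(d+1)/2$, the supremum of the left side over these POMDPs equals $\rho(X)$.*

*Proof:* The inequality follows from Theorems 1(a) and 2. A subtuple of an $\eta$-cascade is an $\eta$-cascade, and by Helly's theorem some subtuple with at most $d+1$ terms has the same radius as the whole. Theorems 1(b) and 3 then show that the supremum is at least $\rho_\eta-\eta$ for every $\eta>0$. □

**Corollary 2** *For a soft exploration strategy $X$, the following are equivalent.*

1. *$X$ is continuous.*
2. *For every $n$, a fixed point exists in every compact ergodic POMDP for $X^n$.*
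3. *A fixed point exists in every compact ergodic POMDP for $X^2$.*

*Proof:* That 1 implies 2 follows by the argument of Perkins and Pendrith. By Theorem 2, $\mathcal Q_U\circ X^n$ maps a large cube continuously into itself, and Brouwer's theorem applies. Clearly 2 implies 3. If $X$ is discontinuous, apply Theorem 1(b) to the pair in Lemma 1, with $k=1$, $n=2$ and $\eta<R$. Theorem 3 gives a POMDP in which every policy has defect at least $R-\eta>0$. □

The second copy in condition 3 cannot be dropped. The reason is a familiar example from the fixed point theory of discontinuous functions (see Stallings, 1959, for that theory). Take the two-action local rule that chooses action 1 with probability $f(Q(1)-Q(2))$, where $f(x)=\frac12+\frac14\sin(1/x)$ and $f(0)=\frac12$. In a one-observation POMDP, let $g(p)$ be the learned value difference when action 1 has probability $p$.

If $g(\frac12)=0$, then $\frac12$ is a fixed point. Otherwise, consider the largest interval about $\frac12$ in $[\frac14,\frac34]$ on which $g\ne0$. Either this interval contains $\frac14$, or $g\to0$ at its left end and $f\circ g$ attains $\frac34$ on it. In both cases $f(g(p))\ge p$ somewhere on the interval. Symmetrically, $f(g(p))\le p$ somewhere on it. The intermediate value theorem gives a fixed point.

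## 7. Fixed Points in Finite POMDPs

The positive halves of Corollaries 1 and 2 include finite POMDPs. We now ask when finitely many states also suffice for the negative halves.

Given finitely many nonzero polynomials on $\mathbb R^Z$, a *cell* is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of each. Call $X$ *piecewise Lipschitz* if the polynomials can be chosen so that, on each cell $W$, the strategy agrees with a locally Lipschitz map $X_W:\mathbb R^Z\to\mathbb R^Z$. Call it *polyhedral* if they can moreover be chosen affine. Examples are ϵ-greedy selection, rank-based selection, and softmax over the few best actions, with either kind of tie-breaking from Section 4.

**Theorem 4** *A soft, piecewise Lipschitz strategy $X$ has a fixed point in every finite ergodic POMDP for $X$ if and only if it is continuous.*

*Proof:* Sufficiency is part of Corollary 2. Suppose $X$ is discontinuous. The cells with no zero sign have dense union, so their finitely many closures cover $\mathbb R^Z$. If $X$ agreed with $X_W$ on the closure of each such cell $W$, it would be continuous. So for one of them there is a $Q_0\in\operatorname{cl}W$ with $p:=X_W(Q_0)\ne X(Q_0)$.

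The curve selection lemma (Milnor, 1968, Lemma 3.1) states that a point in the closure of a set defined by finitely many strict polynomial inequalities is the starting point $c(0)$ of a real analytic curve that lies in the set for small $t>0$. Apply it to $Q_0$ and $W$. Truncating the Taylor series of $c$ at high enough order preserves the leading term of each defining polynomial along $c$. We may therefore take $c$ to be polynomial.

Choose $t_0\in(0,1]$ so that $c(t)\in W$ for $0<t\le t_0$, and so that at each observation one action maximizes $c(t)(o,\cdot)$ throughout $[0,t_0]$. In the Euclidean norm, there is an $L$ with $|X(c(t))-p|\le Lt$ for $0<t\le t_0$.

Let $h(\pi)=\delta|\pi-p|^2$, with $\delta>0$ so small that $h\le t_0$ on $\bar\Pi$ and $\delta L^2<1$. By Theorem 3, some finite ergodic POMDP has $\mathcal Q_U=c\circ h$. Suppose $\pi$ is a fixed point, and put $t=h(\pi)$, so that $\pi=X(c(t))$. If $t=0$, then $\pi$ equals both $p$ and $X(Q_0)$, which is impossible. If $t>0$, then

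$$t=\delta|X(c(t))-p|^2\le\delta L^2t^2<t,$$

which is also impossible. □

For polyhedral strategies, $\rho$ has a simpler description. A *flag* is a sequence of cells $W_0,\dots,W_k$ with $W_j\subseteq\operatorname{cl}W_{j+1}$.

**Lemma 2** *If $X$ is polyhedral, then $\rho(X)$ is the supremum of the radius of $(X_{W_0}(q),\dots,X_{W_k}(q))$ over all flags and all $q\in W_0$.*

*Proof:* Intersecting the $W_j$ with a small open ball about $q$ shows that each such tuple is an $\eta$-cascade for every $\eta$.

Conversely, take an $\eta$-cascade with sets $B_j$. Choose $q_0\in B_0$, and then successively $q_{j+1}\in B_{j+1}$ close to $q_j$. Let $W_j$ be the cell of $q_j$. There are finitely many cells, so sufficiently close choices ensure that $q_j\in\operatorname{cl}W_{j+1}$ and $D(X_{W_j}(q_0),X(q_j))\le\eta$. For affine polynomials, the closure of a cell is obtained by relaxing its strict inequalities, and is therefore a union of cells. Hence the $W_j$ form a flag. Since $D(X_{W_j}(q_0),p_j)\le2\eta$, the two radii differ by at most $2\eta$. □

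**Theorem 5** *Let $X$ be a polyhedral local rule that is unchanged when a constant is added to all action values. For Q-Learning with $\gamma>0$, the supremum of $\inf_\pi\Delta(\pi)$ over all $n$ and all finite ergodic POMDPs for $X^n$ equals $\rho(X)$.*

*Proof:* Only the lower bound is needed. Take a flag and a point $q$ as in Lemma 2. Put $p_j=X_{W_j}(q)$, and let $R$ be the radius of this tuple. We may assume $R>0$, so there are at least two actions. Fix $0<\eta<R$ and points $v_j\in W_j$. For a distribution $p$ on actions and a set $I$ of actions, define

$$\ell_{j,I}(p)=p(I)-p_j(I)-R+\eta,\qquad w_j(p)=\delta\sum_I\max\{0,\ell_{j,I}(p)\},$$

$$y(p)=q+\sum_jw_j(p)(v_j-q).$$

Here $w_j(p)>0$ exactly when $D(p,p_j)>R-\eta$, and this holds for at least one $j$. Let $J$ be the largest such index.

For small $\delta>0$, chosen independently of $p$, the point $y(p)$ is a convex combination of points of $\operatorname{cl}W_J$ with positive weight on $v_J$. It therefore lies in $W_J$. After decreasing $\delta$ further, we also have $D(X(y(p)),p_J)\le\eta$. Hence

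$$D(p,X(y(p)))\ge R-2\eta\quad\text{for all }p.\tag{4}$$

It remains to realize $y(p)$ up to an additive constant. Obtain vectors $u_j$ with positive entries by adding a constant to all entries of $v_j-q$. The POMDP has a main observation, an idle observation, and one observation for each pair $(j,I)$. Its state records the current observation and the last two actions taken at the main observation.

- At the main observation, action $a$ pays $q(a)$. It leads to $(j,I)$ with probability $\theta u_j(a)$, and otherwise to the idle observation. We take $\theta>0$ small enough that the latter has positive probability.
- At $(j,I)$, the first action pays $\frac{\delta}{\gamma\theta}\big(\mathbf 1(a'\in I)-p_j(I)-R+\eta\big)$, where $a'$ is the earlier of the two recorded actions.
- All other rewards are zero, and every observation other than the main one is followed by the main one.

The state chain is irreducible under every policy in $\Pi^n$. Suppose the policy uses $p$ at the main observation, and let $V$ be the largest learned value there. Given that the current observation is $(j,I)$, the action $a'$ has law $p$. The largest value at $(j,I)$ is thus $\gamma V+\frac{\delta}{\gamma\theta}\max\{0,\ell_{j,I}(p)\}$, and at the idle observation it is $\gamma V$. The value of $a$ at the main observation is therefore

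$$q(a)+\gamma^2V+\sum_jw_j(p)u_j(a),$$

which is $y(p)(a)$ plus a term independent of $a$. By (4), every policy has defect at least $R-2\eta$. Lemma 2 completes the proof. □

Some regularity assumption is needed in both of the last two theorems.

**Theorem 6** *There is a discontinuous soft local rule $X$ with two actions such that, for every $n$, a fixed point exists in every finite ergodic POMDP for $X^n$.*

*Proof:* Put $t_l=4^{-l!}$, so that $t_{l+1}=t_l^{\,l+1}$. Let $X$ choose action 1 with probability $f(Q(1)-Q(2))$, where

$$f(x)=\frac12+\frac14\sum_{l\ge1}\max\Big\{0,\ 1-\frac{|x-2t_l|}{t_l}\Big\}.$$

The summands are tents on the disjoint intervals $[t_l,3t_l]$. Since $f(0)=\frac12$ and $f(2t_l)=\frac34$, the rule is discontinuous. Let $f_M$ retain only the first $M$ tents. It is continuous, and it agrees with $f$ outside $(0,3t_{M+1})$.

Fix a finite ergodic POMDP for $X^n$, and let $x_i(\pi)$ be the difference of the two entries of $\mathcal Q_U(\pi)$ at observation $i$. By Corollary 2, the rule given by $f_M$ has a fixed point. It suffices to find, for some $M$, such a fixed point with no $x_i$ in $(0,3t_{M+1})$. We do so by a separation argument in the manner of Liouville.

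The functions $x_i$ are semialgebraic by the Tarski–Seidenberg theorem. Indeed, $\mu_\pi$ is the unique solution of a linear system, the series in (2) is a matrix geometric series, and (1) involves only finite maxima.

The graph of $f_M$ consists of closed pieces of five types: a left ray, a right ray, rising sides, falling sides, and flat segments between tents. Each type has a fixed semialgebraic description with at most two parameters from $\{t_1,\dots,t_M\}$. For a fixed point $\pi$, record a piece containing $(x_i(\pi),\pi(i,1))$ for each $i$. Pass to a subsequence of $M$ along which the $n$ types do not change. Requiring membership in pieces of these types defines one semialgebraic family of sets $Y(\tau)\subseteq\Pi^n$, $\tau\in\mathbb R^{2n}$. For each $M$ in the subsequence, there is a $\tau^M\in\{t_1,\dots,t_M\}^{2n}$ such that $Y(\tau^M)$ is nonempty and consists of fixed points for $f_M$.

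A semialgebraic family has a semialgebraic selection from its nonempty members (van den Dries, 1998, Chapter 6). Let $\pi(\tau)\in Y(\tau)$ be such a selection, and put $\xi_i(\tau)=x_i(\pi(\tau))$. The graph of $\xi_i$ is described by sign conditions on finitely many polynomials $g(\tau,\xi)$. For each $\tau$, the number $\xi_i(\tau)$ is a root of some $g(\tau,\cdot)$ that is not identically zero. Otherwise the graph would contain a vertical interval.

Pass to a further subsequence along which each coordinate of $\tau^M$ is constant or tends to zero, and the order relations among the coordinates do not change. Let $a(\tau)$ be a coefficient of one of the polynomials $g(\tau,\cdot)$. Substitute the constant coordinates and identify the equal ones. This leaves a polynomial in variables $\sigma_1>\dots>\sigma_e\ge t_M$ that tend to zero, each faster than every power of the one before.

Either this polynomial is identically zero, or one monomial dominates all the others. That monomial is found by minimizing the exponent of $\sigma_e$, then that of $\sigma_{e-1}$, and so on. Hence there are $C>0$ and $N$ such that, for large $M$ in the subsequence, each of the finitely many coefficients $a(\tau^M)$ is zero or has magnitude at least $Ct_M^N$.

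The coefficients are also bounded in magnitude by a constant $C'$. By Cauchy's root bound, a nonzero root of a polynomial with such coefficients has magnitude at least $|a|/(|a|+C')$, where $a$ is its lowest nonzero coefficient. Each $\xi_i(\tau^M)$ is therefore zero or has magnitude at least $Ct_M^N/(2C')$. For large $M$ this exceeds $3t_M^{M+1}=3t_{M+1}$, so $\pi(\tau^M)$ is a fixed point for $f$. □

## 8. The Example Revisited

With $K$ actions, ϵ-greedy selection is polyhedral, with cells cut out by the differences $Q(a)-Q(a')$. Along a flag, the set of maximizing actions can only shrink. Every decreasing sequence of nonempty sets $I_0\supseteq I_1\supseteq\cdots$ occurs: take $W_j$ to be the cell of $\mathbf 1_{I_0}+\dots+\mathbf 1_{I_j}$.

When ties are broken in a fixed order, one flag visits all $K$ policies of the rule. Each is at distance $(1-\epsilon)(1-1/K)$ from the uniform policy. No center does better, since any center gives some action probability at most $1/K$. By Lemma 2,

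$$\rho=(1-\epsilon)(1-1/K).$$

When ties are broken uniformly, let $e_j$ be the uniform distribution on the first $j$ actions. Then $\rho$ is the radius of the $K$ policies $(1-\epsilon)e_j+\epsilon e_K$. It is at least half the distance between the first and the last, which is $(1-\epsilon)(1-1/K)/2$. Centers $(1-\epsilon)p+\epsilon e_K$ with $p=(\frac34,\frac14)$ and $p=(\frac23,\frac16,\frac16)$ attain this bound, giving

$$\rho=\frac{1-\epsilon}{4}\quad(K=2),\qquad\rho=\frac{1-\epsilon}{3}\quad(K=3).$$

For general $K$, take $p(a)=1/(aL_K)$ with $L_K=1+\frac12+\dots+\frac1K$. Then $\sum_a\min\{p(a),e_j(a)\}\ge1/L_K$ for each $j$, so $\rho\le(1-\epsilon)(1-1/L_K)$. Random tie-breaking thus has a strictly smaller worst-case defect for every $K\ge2$, although the two rules differ only on a set of measure zero.

By Corollary 1, the two small environments of Section 4 are worst cases among all compact ergodic POMDPs, with any number of observations. For two actions, both rules have local oscillation $1-\epsilon$. The one-dimensional bound of Adams and Frick (2025) is half the oscillation, so it gives $(1-\epsilon)/2$ for both. This is exact for ordered ties and twice the true value for random ties.

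## 9. Conclusions and Future Work

We have determined, for every exploration strategy, how close Q-Learning and Sarsa(λ) are guaranteed to come to having a fixed point. Consider an agent that keeps its policy unless its learned values prescribe a change larger than some tolerance. If the tolerance exceeds $\rho(X)$, the agent has a policy at which it can rest in every compact ergodic POMDP. If the tolerance is below $\rho(X)$, there is a POMDP in which it has none. Among soft strategies, exact fixed points are guaranteed precisely by the continuous ones.

Theorem 1(a) uses nothing about the learning rule except that the learned values are continuous in the policy. The same upper bound therefore holds for any other rule or function approximator with that property.

Our results concern the existence of fixed points, and make no claim about convergence of the online iterates or about the reward earned. Two questions about finite POMDPs also remain open. One is to characterize the irregular strategies that, like the rule in Theorem 6, always have fixed points there. The other is to find the worst-case defect of Sarsa(λ) over finite POMDPs for polyhedral rules, since the proof of Theorem 5 relies on the maximum in the Q-Learning update.
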